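# One Actuator Installation Order for Almost Every Budget under Controllability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuators are often installed one after another, before the final budget is known. We ask whether a single installation order can reach structural controllability with the fewest possible actuators and remain nearly optimal as it grows. Starting from the best minimum actuator set can lose half of the attainable performance, even for a submodular metric. For a metric with submodularity ratio $\gamma$, we compute in randomized polynomial time one order that attains the ratio $1-e^{-\gamma}-\delta$ at the minimum budget and at all larger budgets, except for a number of budgets that depends only on $\delta$. At those budgets the bound holds with an additive loss. The bounds hold together for the returned order, rather than in expectation. No algorithm with polynomially many evaluations of the metric improves on $1-e^{-\gamma}$, even for one known budget.

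## 1 Introduction

In actuator placement, one selects the nodes of a network at which control inputs are applied. Guo, Karaca, Summers and Kamgarpour [1], [2] minimize the average control energy over sets of $K$ nodes that make the network structurally controllable. Building on [3], they show that this constraint is a matroid. They also show that the greedy algorithm achieves a fraction $\gamma^3/(1+\gamma^3)$ of the optimal energy reduction, where $\gamma$ is the submodularity ratio. For a fixed matroid, better ratios are known: $1-1/e$ for submodular objectives [4], and $1-e^{-\gamma}-\delta$ in general, due to Lu et al. (see [5, Table 1]).

These results take $K$ as given. Under a plain cardinality constraint this hardly matters, because the greedy sets are nested and each is nearly optimal for its size [6]. Nested solutions for cardinality constraints are studied further in [7], [8]. The controllability constraint destroys this property. The matroid of [1] changes with $K$, and the greedy sets for two consecutive budgets can be disjoint. Multiobjective submodular maximization [9] does not resolve the difficulty, since it approximates targets that one solution attains jointly. The optimal values for different budgets need not be jointly attainable.

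Our goal is to determine how much is lost if an installed actuator can never be moved. We know of no earlier work on this question under controllability constraints.

We make three contributions. First, we show that the best single-budget ratio is attained by one order at all but a bounded number of budgets, see Theorem 1. The result holds for the spanning sets of any matroid. Second, we introduce the method behind it, which improves the initial actuator set while repeatedly cutting and regrowing the list of later additions. The exchanges within the initial set follow the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [10], which is applied to nonsubmodular objectives in [5]. Third, we show that optimizing the initial set first cannot guarantee more than $1/2$.

Section 2 states the problem and Section 3 describes its structure. Section 4 contains the algorithm and its guarantee. Section 5 treats the implementation and the example. The Appendix shows that the ratio is optimal.

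## 2 Problem Formulation

### 2.1 System Model

Consider $\dot x=Ax+B(S)u$ on a set $V$ of $n$ nodes, where $B(S)$ is the diagonal indicator matrix of $S\subseteq V$. The network graph has an edge from $v_j$ to $v_i$ if $A_{ij}\ne0$. As in [2], we assume that it is strongly connected. A set $S$ is *capable* if $(A,B(S))$ is structurally controllable. The energy metric of [1] is

$$F(S)=\operatorname{tr}\big((W_T(S)+\epsilon I)^{-1}\big),\qquad W_T(S)=\int_0^T e^{A\tau}B(S)B(S)^\top e^{A^\top\tau}\,d\tau .$$

### 2.2 Problem Statement

Let $f$ be a nondecreasing set function with $f(\emptyset)=0$. The main example is $f=F(\emptyset)-F$. Let $r$ be the smallest size of a capable set. For $r\le K\le n$, define

$$\mathrm{OPT}(K)=\max\{f(S): |S|\le K,\ S\text{ is capable}\}.$$

A *plan* is an ordering of $V$ whose first $r$ nodes form a capable set. We write $S_K$ for its first $K$ nodes. We seek one plan for which $f(S_K)/\mathrm{OPT}(K)$ is large for all $K\ge r$.

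## 3 Characterization of Problem Structure

### 3.1 Properties of the Objective

Write $\rho_Z(S)=f(S\cup Z)-f(S)$ and $\rho_{\max}=\max_{v,S}\rho_v(S)$. Following [1], $f$ has submodularity ratio at least $\gamma\in(0,1]$ if

$$\gamma\rho_v(S')\le\rho_v(S)\qquad\text{for all }S\subseteq S'\subseteq V,\ v\in V. \tag{1}$$

**Lemma 1.** For all $S,Z\subseteq V$ and all choices of subsets $S_z\subseteq S$,

$$\gamma\rho_Z(S)\le\sum_{z\in Z}\rho_z(S_z),\qquad \gamma\rho_Z(S)\le f(Z),\qquad \gamma\sum_{z\in Z}\rho_z\big((Z-z)\cup S\big)\le f(Z).$$

*Proof.* Order $Z$, and let $P_z$ be the set of predecessors of $z$. Then $\rho_Z(S)=\sum_z\rho_z(S\cup P_z)$ and $f(Z)=\sum_z\rho_z(P_z)$. Apply (1) term by term. ∎

### 3.2 Reformulation of the Constraint Sets

**Lemma 2.** The capable sets are the spanning sets of a matroid of rank $r$.

*Proof.* We use the matching form of Lin's theorem [11], [2]. In a strongly connected graph, $S$ is capable if and only if $S\neq\emptyset$ and the nodes of $V\setminus S$ can be assigned distinct in-neighbors. The sets admitting such an assignment are the independent sets of a transversal matroid. If $V$ is one of them, removing it truncates the matroid. The capable sets are the complements of the remaining independent sets, so they are the spanning sets of the dual matroid. ∎

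Let $\mathcal B$ be the family of bases of this matroid. Then

$$\mathrm{OPT}(r+J)=\max\{f(O\cup Z): O\in\mathcal B,\ |Z|\le J\}. \tag{2}$$

We will also use Brualdi's theorem [12]: for $X,O\in\mathcal B$, there is a bijection $a\mapsto o_a$ from $X$ to $O$ such that $X-a+o_a\in\mathcal B$ for every $a\in X$.

## 4 Performance Guarantee

In this section, $\mathcal B$ is the family of bases of an arbitrary matroid of rank $r$, and $\mathrm{OPT}$ is defined by (2). We are given oracles for $f$ and the matroid, a number $\gamma$ satisfying (1), and $\delta\in(0,1)$. We assume $\gamma>\delta$, since otherwise the guarantee is trivial. Set

$$\zeta=\frac1{\lceil 48\,\delta^{-1}\gamma^{-5}\rceil},\quad h=\zeta^2,\quad \eta=\zeta^3,\quad \Delta=\frac{\zeta^4}{n^2},\quad p=16\eta^{-5},\quad C=\frac p\zeta .$$

**Preprocessing.** By [1, Theorem 2], the greedy basis has value at least $\frac{\gamma^3}{2}\mathrm{OPT}(r)$. If its value is zero, then by (1) every node that lies in a basis has zero marginal gain everywhere. In that case, continuing greedily gives $1-e^{-\gamma}$ at every budget, by the argument of [6] and Lemma 1. Otherwise, we scale $f$ so that the greedy basis has value $\gamma^3/2$. Then

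$$\gamma^3/2\le \mathrm{OPT}(r)\le1 .$$

Next we set aside the nodes with large gains, a standard device used for instance in [9]. Let $H$ be the result of $p$ unconstrained greedy steps from $\emptyset$, with repetitions allowed. Comparing with each of these steps through (1) gives

$$\rho_v(S)\le\mu:=\frac{f(H)}{\gamma p}\qquad\text{for all }v\in V,\ S\supseteq H. \tag{3}$$

Put $\omega=\zeta\gamma^{-2}(1+f(H))$. Each of $\mu$, $\zeta$ and $2\eta$ is at most $\omega$.

**State.** The algorithm keeps a basis $X$, a time $t\in[\zeta,1]$, a number $D\in[0,1/\gamma]$, and a chain

$$\emptyset=Y_0\subseteq Y_1=H\subseteq Y_2\subseteq\dots\subseteq Y_n .$$

Each set after $Y_1$ adds at most one node. Let $X(t)$ contain each node of $X$ independently with probability $t$. For the current $X$ and $t$, and for $a\in X$, define

$$\Phi(Y)=\mathbb E f(X(t)\cup Y),\qquad \Phi_l=\Phi(Y_l),\qquad \partial_{a,v}(Y)=\mathbb E\,\rho_v\big((X(t)-a)\cup Y\big),$$

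$$b(k)=\sum_{a\in X}\ \max_{v:\,X-a+v\in\mathcal B}\ \min_{0\le l\le k}\partial_{a,v}(Y_l).$$

Thus $b(k)$ is a rate at which the basis can improve $\Phi_0,\dots,\Phi_k$ together. We treat these expectations as exact here and account for sampling in Section 5.1.

To *regrow the chain from $l_0$* means to set $Y_{l+1}=Y_l+v$, with $v$ maximizing $\Phi(Y_l+v)$, for $l=l_0,\dots,n-1$.

**Algorithm 1 (one round).**

1. Set $k=n$ and $\kappa=0$.
2. Repeat $h/\Delta$ times:
   - Increase $t$ by $\Delta$.
   - While $k\ge0$ and $b(k)<\gamma D$, decrease $k$ by one.
   - If $k\ge0$, select at most one $a\in X$, each with probability $\Delta/t$. If $a$ is selected, add $t\,\partial_{a,a}(H)/\gamma$ to $\kappa$ and replace $a$ by its maximizer $v_a$ in $b(k)$.
3. Accept if $\kappa\le3\omega$ and the inequalities of Lemma 4(a) below hold with $4\eta$ in place of $5\eta$. Otherwise, restore $X$ and $t$ and return to Step 1.

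**Algorithm 2 (installation plan).**

1. Take any basis $X$, set $t=\zeta$ and $D=1/\gamma$, and regrow the chain from $1$.
2. While $t<1$:
   - Run Algorithm 1, which ends with an index $k$.
   - If $k\ge0$, call the round *regular* and set $D\leftarrow(1-\gamma h)D$. Otherwise, call it *exceptional* and set $D\leftarrow\max\{D-\zeta,0\}$.
   - Regrow the chain from $\max\{k,1\}$.
3. Output $X$, then the nodes of the chain in order, then all other nodes, skipping repetitions.

**Theorem 1.** Algorithm 2 can be implemented in time polynomial in $n$ and $1/\delta$. The first $r$ nodes of its output form a basis. With probability at least $1-2^{-n}$, the inequalities

$$f(S_K)\ge(1-e^{-\gamma}-\delta)\,\mathrm{OPT}(K) \tag{4}$$

hold together for $K=r$ and for all $r+C\le K\le n$, where $C$ is bounded by a polynomial in $1/\delta$. On the same event, (4) holds for $r<K<r+C$ after subtracting $(K-r)\rho_{\max}$ from its right-hand side.

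The idea is that $D$ estimates what a basis can still contribute. Early in the chain, a basis can contribute at least $D$, so $X$ can be improved fast enough. Late in the chain, no basis contributes more than $D$. The remaining gap to the optimum is then due to the set $Z$ in (2), so greedy additions make enough progress. The algorithm cuts the chain where these two situations meet.

To make this precise, define

$$\bar\rho_Z(S)=\max_{S'\supseteq S}\rho_Z(S'),\qquad U(Y)=\max_{O\in\mathcal B}\mathbb E\,\bar\rho_O(X(t)\cup Y).$$

The quantity $U$ is used only in the analysis.

**Lemma 3.**

(a) $U(Y)\le1/\gamma$, and $U(Y)$ is nonincreasing in $t$ and in $Y$.

(b) $b(k)\ge\gamma U(Y_k)$.

(c) For every $J\ge0$,
$$\mathrm{OPT}(r+J)\le\Phi(Y)+U(Y)+\frac J\gamma\max_v\big(\Phi(Y+v)-\Phi(Y)\big).$$

(d) Let $Y\supseteq H$. Then $U(Y)\le U(Y+v)+\mu$ for every $v$. Moreover, exchanging a node $a$ of $X$ increases $U(Y)$ by at most $t\,\partial_{a,a}(H)/\gamma$.

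*Proof.* (a) Lemma 1 gives $\bar\rho_O\le f(O)/\gamma\le1/\gamma$. By definition, $\bar\rho_O(S)$ is nonincreasing in $S$.

(b) Fix $O\in\mathcal B$ and Brualdi's bijection. Let $l_a\le k$ minimize $\partial_{a,o_a}(Y_l)$. By Lemma 1,
$$\gamma\bar\rho_O(X(t)\cup Y_k)\le\sum_{a\in X}\rho_{o_a}\big((X(t)-a)\cup Y_{l_a}\big).$$
The expectation of the right-hand side is at most $b(k)$.

(c) Let $O$ and $Z$ attain (2), and let $S=X(t)\cup Y$. Then
$$f(O\cup Z)\le f(S)+\rho_Z(S)+\rho_O(S\cup Z)\le f(S)+\frac1\gamma\sum_{z\in Z}\rho_z(S)+\bar\rho_O(S).$$
Take expectations.

(d) Since $\rho_O(S')\le\rho_v(S')+\rho_O(S'+v)$, we have $\bar\rho_O(S)\le\bar\rho_v(S)+\bar\rho_O(S+v)$. Together with (3), this gives the first claim. With $R=X(t)-a$, it also gives
$$\mathbb E\,\bar\rho_O(R\cup Y)\le\mathbb E\,\bar\rho_O(X(t)\cup Y)+t\,\mathbb E\,\bar\rho_a(R\cup Y).$$
The last term is at most $t\,\partial_{a,a}(H)/\gamma$ by (1). Including the new node can only decrease the left-hand side. ∎

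**Lemma 4.** Each attempt in Algorithm 1 is accepted with probability at least $\eta^2/4$. An accepted attempt satisfies the following, where primes denote values at its end.

(a) For $0\le l\le k$,
$$\Phi'_l\ge\Phi_l+\gamma hD-5\eta(1+\Phi_l).$$
If $k=-1$, then $\Phi_0'\ge\Phi_0-5\eta(1+\Phi_0)$.

(b) If $0\le k<n$, then $U'(Y_{k+1})\le D+4\omega$. If $k=-1$, then $U'(\emptyset)\le D+\zeta$.

*Proof.* Part (a) follows from the acceptance test.

For (b), consider the moment at which $k$ takes its final value. Lemma 3(b) gives $U(Y_{k+1})<D$ at that moment. Later increases of $t$ do not raise this quantity. If $k\ge0$, later exchanges raise it by at most $\kappa$, by Lemma 3(d). If $k=-1$, there are no later exchanges.

It remains to bound the acceptance probability. We have $\frac{d}{dt}\Phi(Y)=\sum_a\partial_{a,a}(Y)$. Exchanging $a$ for $v$ changes $\Phi(Y)$ by $t(\partial_{a,v}(Y)-\partial_{a,a}(Y))$. A node that lies in a basis has marginal gains at most $1/\gamma$, so $|\frac{d^2}{dt^2}\Phi(Y)|\le n^2/\gamma$. The last inequality of Lemma 1, with $Z=X(t)$, gives

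$$t\sum_{a\in X}\partial_{a,a}(Y)\le1/\gamma. \tag{5}$$

Consider an iteration of Step 2 in which $k\ge l$ after the while loop. Since $b(k)\ge\gamma D$, we can fix numbers $\beta_a$ with sum $\gamma D$ such that $0\le\beta_a\le\min_{i\le k}\partial_{a,v_a}(Y_i)$. Let $\mathbf 1_a$ indicate that $a$ is selected. The iteration increases $\Phi(Y_l)$ by at least

$$\gamma D\Delta-\frac{n^2\Delta^2}{\gamma}+\sum_a(t\mathbf 1_a-\Delta)\big(\beta_a-\partial_{a,a}(Y_l)\big). \tag{6}$$

The last sum has conditional mean zero. Let $m_0=1/\gamma$, and let $m_l=\mu$ for $l\ge1$. Both $\beta_a$ and $\partial_{a,a}(Y_l)$ lie in $[0,m_l]$. By (5) and $\gamma D\le1$, the conditional variance of the sum is at most

$$t\Delta\sum_a\big(\beta_a-\partial_{a,a}(Y_l)\big)^2\le t\Delta m_l\sum_a\big(\beta_a+\partial_{a,a}(Y_l)\big)\le\frac{2\Delta m_l}{\gamma}.$$

Let $M_l$ be the total of these sums over the iterations with $k\ge l$. It has mean zero and variance at most $2hm_l/\gamma$. Hence $\operatorname{Var}M_0\le1$, and $\operatorname{Var}M_l\le f(H)/p\le\Phi_l/p$ for $l\ge1$. Here $\Phi_l$ is the value at the start of the attempt. Summing (6) gives

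$$\Phi_l'\ge\Phi_l+\gamma hD-\eta+M_l\qquad\text{for all $l$ up to the final $k$}. \tag{7}$$

If the final $k$ is $-1$, the same argument gives $\Phi_0'\ge\Phi_0-\eta+M_0$. We now consider three events.

First, Cantelli's inequality shows that $M_0\ge-\eta$ with probability at least $\eta^2/(1+\eta^2)\ge\eta^2/2$.

Second, group the indices $l\ge1$ by the interval $[(1+\eta)^i,(1+\eta)^{i+1})$ that contains $1+\Phi_l$. We require $M_{l^*}\ge-\eta(1+\Phi_{l^*})$ for the smallest index $l^*$ of every group. By Chebyshev's inequality, this fails with probability at most
$$\sum_{i\ge0}\frac1{p\eta^2(1+\eta)^i}\le\frac2{p\eta^3}=\frac{\eta^2}8 .$$
Suppose it holds, and let $l\le k$ belong to the group of $l^*$. We have $\Phi_l'\ge\Phi'_{l^*}$ and $\Phi_{l^*}\ge\Phi_l-\eta(1+\Phi_l)$. Applying (7) to $l^*$ gives $\Phi_l'\ge\Phi_l+\gamma hD-3\eta(1+\Phi_l)$.

Third, the increments of $\kappa$ lie in $[0,\mu/\gamma]$. By (5) and $t\ge\zeta$, their conditional means sum to at most $\zeta/\gamma^2\le\omega$. Their conditional variances therefore sum to at most $\mu\zeta/\gamma^3\le f(H)/p$. Hence $\kappa>2\omega$ with probability at most $f(H)/(p\omega^2)\le\eta^2/8$.

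The three favorable events occur together with probability at least $\eta^2/4$, and then the attempt is accepted. ∎

*Proof of Theorem 1.* There are $(1-\zeta)/h\le\zeta^{-2}$ rounds. Let $s$ count the regular rounds so far, and put $\Lambda=D(1-\gamma h)^{-s}$. Regular rounds leave $\Lambda$ unchanged. Exceptional rounds increase neither $\Lambda$ nor $\Lambda-D$. In particular, $\Lambda\le1/\gamma$.

An exceptional round requires $D>0$, so there are at most $2/(\gamma\zeta)$ of them. At termination we therefore have $\gamma hs\ge\gamma-3\zeta$, and hence

$$D\le(e^{-\gamma}+3\zeta)\Lambda. \tag{8}$$

Fix a budget $K=r+J$, and write $Q=\mathrm{OPT}(K)$ and $W=1+Q$. We claim that after $i$ rounds

$$\Phi_0+D\ge\Lambda-5i\eta W. \tag{9}$$

Initially $D=\Lambda$. In a regular round, the gain $\gamma hD$ in Lemma 4(a) offsets the decrease of $D$. In an exceptional round, $\Lambda-D$ does not increase. In both cases the error is at most $5\eta W$, since $\Phi_0\le Q$. This proves (9).

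*The minimum budget.* Let $J=0$, so that $W\le2$. The inequality $\Phi_0+D\ge Q-2\zeta$ holds initially. By Lemmas 3(c) and 4(b), it also holds after every exceptional round. A regular round decreases $\Phi_0+D$ by at most $10\eta$. Combining this with (9) at $t=1$ gives
$$f(X)+D\ge\max\{\Lambda,Q\}-12\zeta .$$
By (8), $f(X)\ge(1-e^{-\gamma}-3\zeta)Q-12\zeta$. Since $Q\ge\gamma^3/2$, this implies (4).

*Larger budgets.* Let $J\ge C$, $q=e^{-\gamma/J}$ and $L=J-p+1$. For $l\le L$ we have $|Y_l|\le J$, so $\Phi_l\le Q$. In particular, $f(H)\le Q$. We claim that after $i$ rounds

$$\Phi_l+D\ge q^{l-1}\Lambda+(1-q^{l-1})(Q-7\omega)-5i\eta W,\qquad 1\le l\le L. \tag{10}$$

For $l=1$, this follows from (9) and $\Phi_1\ge\Phi_0$. For indices $l\le k$ kept by a regular round, it follows by induction from Lemma 4(a).

It remains to treat the regrown indices. Whenever the chain is regrown from some $l_0<n$, we have

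$$U(Y_{l_0})\le D+6\omega. \tag{11}$$

At initialization, this is Lemma 3(a). After a round, it follows from Lemma 4(b), with two adjustments. Updating $D$ costs at most $\zeta$. If $k\ge1$, passing from the discarded set $Y_{k+1}$ to $Y_k$ costs at most $\mu$, by Lemma 3(d).

By Lemma 3(a), the bound (11) also holds for every later set of the new chain. Lemma 3(c) and $\gamma/J\ge1-q$ now give, for $l\ge l_0$,
$$\Phi_{l+1}-\Phi_l\ge\frac\gamma J\max\{0,\ Q-7\omega-\Phi_l-D\}\ge(1-q)(Q-7\omega-\Phi_l-D).$$
Thus $\Phi_{l+1}+D\ge q(\Phi_l+D)+(1-q)(Q-7\omega)$, which carries (10) from $l$ to $l+1$. This proves the claim.

At termination, $S_K\supseteq X\cup Y_L$ and $\Phi_L=f(X\cup Y_L)$. Since $J\ge p/\zeta$, we have $e^{-\gamma}\le q^{L-1}\le e^{-\gamma}+\zeta$. By (8), $q^{L-1}\Lambda-D\ge-3\zeta/\gamma$. Substituting into (10) yields
$$f(S_K)\ge(1-e^{-\gamma})Q-\zeta Q-7\omega-\frac{3\zeta}\gamma-5\zeta W\ge(1-e^{-\gamma})Q-16\zeta\gamma^{-2}W .$$
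Since $W\le3\gamma^{-3}Q$, the last term is at most $\delta Q$. This proves (4).

The acceptance tests do not depend on $K$, so these bounds all hold for the same output. For the remaining budgets, use $f(S_K)\ge f(S_r)$ and $\mathrm{OPT}(K)\le\mathrm{OPT}(r)+(K-r)\rho_{\max}$. The bound on $C$ follows from $\gamma>\delta$. The running time and success probability are established in Section 5.1. ∎

Applying Theorem 1 to the matroid of Lemma 2 and to $f=F(\emptyset)-F$ gives a plan with

$$\frac{F(\emptyset)-F(S_K)}{F(\emptyset)-F(S_K^*)}\ge1-e^{-\gamma}-\delta\qquad\text{for }K=r\text{ and all }K\ge r+C,$$

where $S_K^*$ is an optimal capable set for budget $K$. If no single node matters much, in the sense that $\rho_{\max}\le\delta\,\mathrm{OPT}(r)/C$, the ratio is at least $1-e^{-\gamma}-2\delta$ at *every* budget. As in [1], the guarantee concerns the reduction of the energy from $F(\emptyset)$.

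## 5 Implementation and Example

### 5.1 Feasibility Checks and Sampling

For the matroid of Lemma 2, each feasibility check is one bipartite matching computation, as in [1].

By Lemma 1, each $\Phi(Y)$ is the mean of a variable confined to an interval of length $1/\gamma$. Each $\partial_{a,v}(Y)$ is a difference of two such means. Allow $O(n\eta^{-2}\log(1/\zeta))$ attempts per round. By Hoeffding's inequality, polynomially many fresh samples estimate every required value within $\gamma\eta\Delta/2$, except with total probability $2^{-n-1}$. Negative estimates are replaced by zero.

The proofs remain valid for any errors of this size, for four reasons.

1. The $\beta_a$ can be chosen with sum in $[\gamma D-\eta,\gamma D]$. The term $-\eta$ in (7) covers this, since $h\eta+hn^2\Delta/\gamma\le\eta$.
2. A decrease of $k$ certifies $U<D+\eta$, and $\kappa$ is known within $\eta$. The bounds of Lemma 4(b) cover both errors.
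3. The favorable events have tolerances $3\eta$ and $2\omega$, while the tests use $4\eta$ and $3\omega$. Hence these events still imply acceptance, and acceptance still implies Lemma 4(a).
4. Inexact greedy choices add at most $\eta$ to the bound of Lemma 3(c). The difference between $6\omega$ in (11) and $7\omega$ in (10) covers this.

By Lemma 4, some round exhausts its attempts with probability at most $2^{-n-1}$. In that case we return an arbitrary plan.

### 5.2 Example: Optimizing the Initial Set First

Take nodes $a_i,b_i,c_i,d_i$ for $1\le i\le r$, where $r\ge2$, and one more node $z$. The only edges into $a_i$ and $b_i$ come from $c_i$. Every other node receives an edge from every node, including itself. The graph is strongly connected, and a set is capable exactly when it meets each pair $\{a_i,b_i\}$. Consider the submodular function

$$f(S)=\Big(1-\frac1r\Big)\,|\{i:b_i\in S\}|+\begin{cases}r,&z\in S,\\ |\{i:a_i\in S\}|,&z\notin S.\end{cases}$$

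At budget $r$, the greedy algorithm returns the unique optimum $\{a_1,\dots,a_r\}$. At budget $r+1$, it returns the disjoint set $\{z,b_1,\dots,b_r\}$, of value $2r-1$. Any plan that starts with the $a_i$ has $f(S_{r+J})\le r+J$. Its ratio is thus at most $1/2+o(1)$ at all budgets $r+J$ with $1\le J\le\sqrt r$, and the number of these budgets is unbounded.

The energy metric behaves in the same way. Let $T=1$ and assign the following weights:

- $w\sqrt\epsilon$ to the edges $a_i\to d_i$ and $z\to d_i$;
- $\sqrt{3(r-1)\epsilon}$ to the edges $b_i\to c_i$;
- $-i$ to the self-loop at $d_i$;
- $\nu$ to all other edges.

With $M=W_1(S)/\epsilon$, we have $\epsilon(F(\emptyset)-F(S))=\operatorname{tr}(M(M+I)^{-1})$. Let $\nu\to0$ and then $\epsilon\to\infty$. In the limit, $b_i$ contributes the diagonal entry $r-1$ at $c_i$, and $a_i$ contributes a positive multiple of $w^2$ at $d_i$. The node $z$ contributes, on $d_1,\dots,d_r$, the Gram matrix of the linearly independent functions $w(1-e^{-i\tau})/i$. The other nodes contribute zero. As $w\to\infty$, the trace tends to $f(S)$ for every $S$. Replacing $(A,T,\epsilon)$ by $(cA,T/c,\epsilon/c)$ leaves $M$ unchanged, so $\epsilon$ can also be made small.

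## 6 Conclusions

We showed that committing to one installation order costs essentially nothing in the efficiently attainable ratio, at the minimum budget and at all budgets from $r+C$ on. To achieve this, the initial capable set has to be chosen together with the later additions.

We have not proved (4) without an additive loss for $r<K<r+C$, and we know no counterexample. Our constant $C$ is very large and has not been optimized. Closing this gap and removing the assumption of strong connectivity remain open.

## Appendix: Optimality of the Ratio

Polynomially many evaluations of $f$ cannot improve on $1-e^{-\gamma}$ by a constant, even for one budget. This is shown in [13] for $\gamma=1$ and in [14] for a weaker notion of submodularity ratio. For completeness, we adapt their hidden-set argument to (1).

Take the complete digraph with self-loops, in which every nonempty set is capable. Let $K=\ell^2$, $n=K^3$ and $q=1-\gamma/K$. Choose a uniformly random $K$-set $O$. With $y=\max\{|S\cap O|-\ell,0\}$, define

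$$f_O(S)=\min\Big\{1-\frac1\ell,\ \ 1-q^{|S|-y}\Big(1-\frac yK\Big)\Big\}.$$

Consider the second argument of the minimum. Both $y$ and $|S|-y$ are nondecreasing in $S$. A new node outside $O$ gains $\frac\gamma Kq^{|S|-y}(1-y/K)$, which is nonincreasing in $S$. A new node of $O$ gains between $\frac\gamma Kq^{|S|-y}$ and $\frac1Kq^{|S|-y}$. Hence (1) holds, and taking the minimum with a constant preserves it. Moreover, $f_O(O)=1-1/\ell$.

We have $f_O(S)=\min\{1-1/\ell,\,1-q^{|S|}\}$ whenever $|S\cap O|\le\ell$ or $|S|\ge K+K\gamma^{-1}\ln\ell$. For a fixed set below this size and large $\ell$,
$$\Pr(|S\cap O|>\ell)\le(|S|K/n)^\ell\le2^{-\ell}.$$
With probability $1-o(1)$, an algorithm making polynomially many queries therefore sees only values that do not depend on $O$. Counting its output as a query, it then returns a set of value at most $1-q^K$, which tends to $1-e^{-\gamma}$, while $\mathrm{OPT}(K)$ tends to $1$. ∎
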